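# Selection of Regression Models over All Sum and Difference Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model can be simplified by setting slopes equal to zero, to each other, or to the negatives of each other. Information criteria such as C$_p$, AICc and RAICc charge such a model only for its number of distinct slopes. We determine what they select when every model of this kind is a candidate, with $n$ observations on $p$ Gaussian predictors. If the true model has a bounded number of distinct slopes and both $p$ and $n-p$ diverge, RAICc selects of order $p^{1/3}\{n/(n-p)\}^{2/3}$ slopes. The selected model looks parsimonious, but it predicts like the unrestricted least squares fit. When $p$ is near $n$, RAICc selects a positive fraction of $n$ slopes. When $n/\log n\ll p-n=O(n)$, it leaves asymptotically $n^2/\{(p-n)\log n\}$ residual degrees of freedom. At $p=n-1$ the ranking of the criteria seen for nested models is reversed: the prediction error is of order $n$ for RAICc and $\sqrt n$ for C$_p$. Proofs are given in the Supplemental Material.

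*Keywords:* C$_p$; Information criteria; Linear restrictions; Quantization; RAICc; Random-X

## 1 Introduction

### 1.1 Sum and difference restrictions

Let
$$y=X\beta_0+\epsilon ,$$
where the rows of the $n\times p$ matrix $X$ are iid $N(0,\Sigma_0)$ and $\epsilon\sim N(0,\sigma_0^2I)$ is independent of $X$. All parameters are unknown. The selection rules below are scale invariant, so we take $\sigma_0=1$. We write $\|u\|_\Sigma^2=u^T\Sigma_0u$.

A *candidate* is a subspace $V=\{\beta:R\beta=0\}$ in which each row of $R$ expresses one of the restrictions
$$\beta_i=0,\qquad \beta_i=\beta_j,\qquad \beta_i=-\beta_j .$$
Fitting it amounts to regressing $y$ on signed sums of disjoint groups of predictors. Let $m=\operatorname{rank}(R)$, $k=p-m$ and $\nu=n-k$. We admit every candidate with $\nu\ge3$.

A vector lies in a candidate of dimension $k$ exactly when its entries have at most $k$ distinct nonzero absolute values. We therefore call $k$ the number of distinct slopes. A candidate is specified by choosing one index from each group and setting every other slope to zero or to plus or minus a chosen slope. The number $M_k$ of candidates of dimension $k$ thus satisfies
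$$M_k\le 2^p(2k+1)^m. \tag{1}$$

Let $\hat\beta_V$ be the least squares estimator in $V$, with residual sum of squares $\mathrm{RSS}_V$, and let $\hat\sigma_V^2=\mathrm{RSS}_V/n$. For one new observation, the squared prediction error and twice the Kullback-Leibler (KL) discrepancy of the conditional distribution of the response are
$$\mathrm{Err}_V=1+\|\hat\beta_V-\beta_0\|_\Sigma^2,\qquad \mathrm{KL}_V=\log\hat\sigma_V^2+\mathrm{Err}_V/\hat\sigma_V^2-1 .$$
When $p<n$, we denote the unrestricted fit by $\hat\beta^f$ and its residual sum of squares by $\mathrm{RSS}_f$.

### 1.2 Information criteria for restricted models

Tian, Hurvich and Simonoff (2020) extended the classical criteria to general linear restrictions and introduced the random-X criterion
$$\mathrm{RAICc}(V)=n\log\hat\sigma_V^2+n\frac{n(n-1)}{(\nu-1)(\nu-2)} .$$
The other criteria in their study include
$$\mathrm{AICc}=n\log\hat\sigma_V^2+n\frac{n+k}{\nu-2},\qquad \mathrm{BIC}=n\log\hat\sigma_V^2+k\log n,$$
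$$\mathrm{FPE}=\mathrm{RSS}_V\frac{n+k}{\nu},\qquad \mathrm S_p=\mathrm{RSS}_V\frac{n(n-1)}{\nu(\nu-1)},\qquad \mathrm{GCV}=\mathrm{RSS}_V\frac{n^2}{\nu^2},$$
and, for $p<n$,
$$\mathrm C_p=\mathrm{RSS}_V+\frac{\mathrm{RSS}_f}{n-p}2k,\qquad \mathrm{RC}_p=\mathrm{RSS}_V+\frac{\mathrm{RSS}_f}{n-p}k\Big(2+\frac{k+1}{\nu-1}\Big).$$

The three kinds of restriction in Section 1.1 are their motivating examples. The simulations reported in their paper compare nested sequences of models, or the 64 subsets of six prespecified restrictions. For nested models with $p=n-1$, RAICc performed very well, while C$_p$ and RC$_p$ overfitted badly. An analyst without a prespecified list might let the criterion decide which predictors to add, subtract or drop. We ask what model would result.

### 1.3 From few candidates to many

It is well established that a penalty should reflect the number of candidates. Birgé and Massart (2007) and Baraud, Giraud and Huet (2009) gave sufficient penalties for fixed designs, and showed for particular families that smaller ones overfit. Verzelen (2010) treated Gaussian random designs. Leeb (2008) proved that S$_p$ and GCV are uniformly accurate when the logarithm of the number of candidates is $o\{n(1-k_{\max}/n)^3\}$. These guarantees do not cover the present problem, where there are already $(3^p-1)/2$ candidates of dimension one. The overfitting results do not identify the model selected here.

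Methods that search for equal slopes include those of Bondell and Reich (2008), Shen and Huang (2010), Ke, Fan and Wu (2015), and Maj-Kańska, Pokarowski and Prochenka (2015). They use penalized or greedy fits, and do not describe the global minimizer of the criteria above.

For orthogonal predictors, the search is a one-dimensional $k$-means problem. The $k^{-2}$ decay of its error is classical (Graf and Luschgy, 2000), and Sugar and James (2003) used such rates to choose the number of clusters. Balancing $k^{-2}$ against a linear cost gives a cube root, as it does for histograms (Scott, 1979). We use this idea when $p/n$ is small. Further arguments are needed as $p$ approaches and passes $n$.

### 1.4 The contribution of this paper

Let $\hat V$ be the selected candidate, $\hat k$ its dimension and $\hat\nu=n-\hat k$. Under the assumptions stated below, RAICc behaves as follows. Every sequence with $p\to\infty$ and $p=O(n)$ has a subsequence in one of the three rows.

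| Range of $p$ | Selected size | Predictive performance |
|---|---|---|
| $p\to\infty,\ n-p\to\infty$ | $\hat k\asymp p^{1/3}\{n/(n-p)\}^{2/3}$ | $\mathrm{Err}_{\hat V}-1\sim p/(n-p)$ |
| $-O(1)\le p-n\le O(n/\log n)$ | $\hat k\asymp n,\ \hat\nu\asymp n$ | $\mathrm{Err}_{\hat V}\asymp n/(\lvert p-n\rvert+1)$ |
| $n/\log n\ll p-n=O(n)$ | $\hat\nu\sim n^2/\{(p-n)\log n\}$ | $\log(\mathrm{KL}_{\hat V}/n^2)\sim2(p/n-1)^2\log^2n$ |

Section 2 treats the first row for all eight criteria. Section 3 treats the other two rows and compares RAICc with its competitors. Section 4 states what remains open.

Limits are taken as $n\to\infty$. For random quantities, $A\asymp B$ means that $A/B$ and $B/A$ are both $O_P(1)$, and $A\sim B$ means that $A/B\to1$ in probability. The positive constants $c$ and $C$ may change from line to line.

## 2 Selection with fewer predictors than observations

### 2.1 The fit of a single candidate

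The following bounds hold for every $\beta_0$ and every positive definite $\Sigma_0$, whether or not the candidate contains $\beta_0$. For $p<n$, write $D_V=\mathrm{RSS}_V-\mathrm{RSS}_f$.

**Lemma 1.** *Let $V$ be a fixed candidate.*

*(a) For every $p$ and $t>0$,*
$$P(\mathrm{Err}_V\ge t\,\mathrm{RSS}_V)\le\frac1{\nu!}\Big(\frac{n+1}{t}\Big)^{\nu/2}.$$

*(b) If $p<n$, $k\le n/2$, $0<t\le m$ and $b>0$, then*
$$P(D_V\le t,\ \mathrm{Err}_V\ge b)\le\Big(\frac{Ct}{mb}\Big)^{m/2}.$$

### 2.2 The number of distinct slopes

**Assumption 1.** The eigenvalues of $\Sigma_0$ are bounded away from zero and infinity.

**Assumption 2.** The entries of $\beta_0$ take at most $q$ distinct values, where $q$ is fixed.

Under Assumption 2, some candidate has $\mathrm{Err}_V-1=O_P(1/n)$, so a successful search would gain a great deal. The values of the slopes may depend on $n$ and may be arbitrarily far apart. The next lemma shows that candidates of small dimension can also reproduce estimation noise.

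**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and $K\to\infty$. Let $u\ne0$ be random, with $\Sigma_0^{1/2}u$ spherically symmetric. Then there is a random vector $\beta$ with at most $K$ distinct entries such that*
$$\|\beta-\beta_0-u\|_\Sigma=O_P(\|u\|_\Sigma/K).$$

Define the cost of one slope as $w=2$ for RAICc, AICc, FPE, S$_p$ and GCV, as $w=\log n$ for BIC, and as $w=2n/(n-p)$ for C$_p$ and RC$_p$. Put $N=p(n-p)/n$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $p<n$ and $N/w\to\infty$. For each of the eight criteria,*
$$\hat k\asymp\Big\{\frac{p\,n^2}{w(n-p)^2}\Big\}^{1/3},\qquad \frac{\|\hat\beta_{\hat V}-\hat\beta^f\|_\Sigma^2}{\|\hat\beta^f-\beta_0\|_\Sigma^2}=O_P\{(w/N)^{2/3}\}.$$
*In particular, $\hat k=o_P(p)$ and $\mathrm{Err}_{\hat V}-1\sim p/(n-p)$. If also $p/n\to0$, $\Sigma_0=I$ and $\beta_0=0$, then*
$$\hat k\sim\Big(\frac{\sqrt3\,\pi p}{4w}\Big)^{1/3}.$$

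For RAICc, the condition $N/w\to\infty$ says only that $p$ and $n-p$ diverge. With 1000 noise predictors and a much larger sample, the last formula gives about nine slopes. To first order, this small model has the estimation error of the model with 1000 slopes. BIC reduces $\hat k$ by a factor of order $(\log n)^{1/3}$ and has the same error.

## 3 Selection with about as many predictors as observations, or more

In this section $n-O(1)\le p=O(n)$. We write
$$s=\max(p-n,0),\qquad \lambda=\frac{s\log n}{n},\qquad \tau=\frac n\nu .$$

### 3.1 The smallest residual sum of squares

The first lemma limits how closely any candidate can fit, and shows that a close fit forces a large estimation error.

**Lemma 3.** *(a) Simultaneously for all candidates, with a single $O_P(1)$ term,*
$$\log\frac{\mathrm{Err}_V}{\mathrm{RSS}_V}\le\log\frac{(k+1)^2}{n}+2\lambda\tau+C\tau+O_P(1).$$

*(b) Let $1\le J\le n$ be an integer. With probability at least $1-Ce^{-cJ}$, every $\beta$ with $\|y-X\beta\|^2\le J/4$ satisfies*
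$$\|\beta-\beta_0\|_\Sigma^2\ge \frac{cnJ}{(J+s)^2}.$$

For the matching existence result, Assumption 2 is replaced by a bound on the signal.

**Assumption 3.** $\|\beta_0\|_\Sigma=O(1)$.

Let $\mathrm{RSS}^*(k)$ be the smallest residual sum of squares among candidates of dimension $k$.

**Lemma 4.** *Under Assumptions 1 and 3, for every nonrandom sequence with $n/2\le k\le\min(p,n-3)$,*
$$\log\mathrm{RSS}^*(k)=-\log(s+1)-2\lambda\tau+O_P(\tau).$$

Lemma 4 is the main technical step. Its proof rounds a uniformly random direction to one with $k$ distinct entries, and then applies a second moment argument to the rounded direction. This adapts the energy method for random projections (Kaufman, 1968; Mattila, 1995). Related second moment calculations for sign vectors appear in random number partitioning (Karmarkar et al., 1986; Turner, Meka and Rigollet, 2020).

### 3.2 The KL-based criterion RAICc

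After division by $n$, the RAICc penalty is approximately $\tau^2$. By Lemma 4, the improvement in fit is approximately $2\lambda\tau$. The next theorem shows that the criterion is minimized near $\tau=\lambda$.

**Theorem 2.** *Under Assumptions 1 and 3, the RAICc choice satisfies $\hat k\asymp n$ and*
$$\frac{n}{\hat\nu}=\lambda+O_P\{(1+\lambda)^{1/2}\},\qquad \log\mathrm{KL}_{\hat V}=2\log n+2\lambda^2+O_P\{(1+\lambda)^{3/2}\}.$$
*Moreover,*
$$-O_P(1)\le\log\frac{(s+1)\mathrm{Err}_{\hat V}}{n}\le O_P(1+\lambda).$$

For example, if $p/n\to\gamma>1$, then $\hat\nu\sim n/\{(\gamma-1)\log n\}$. The KL discrepancy then grows faster than every power of $n$, although it stays bounded for the null model.

### 3.3 The other criteria

**Theorem 3.** *(a) Suppose that Assumptions 1 and 2 hold and $1\le n-p=O(1)$. For C$_p$ and RC$_p$,*
$$\hat k\asymp\sqrt n,\qquad \mathrm{Err}_{\hat V}\asymp\sqrt n .$$

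*(b) Suppose that Assumptions 1 and 3 hold and $\lambda\to\infty$. For AICc, FPE, S$_p$, GCV and BIC,*
$$P(\hat\nu=3)\to1,\qquad \log\mathrm{KL}_{\hat V}\sim\tfrac23(p-n)\log n .$$

Consequently, when $p=n-1$ and all three assumptions hold, RAICc has a larger prediction error than C$_p$ by a factor of order $\sqrt n$. The logarithm in RAICc rewards proportional reductions of a residual sum of squares that is already small, and the search supplies many such reductions. When $\lambda\to\infty$, RAICc is the only one of the six applicable criteria that avoids the largest permitted dimension.

## 4 Conclusion and future work

We have found the order of the number of slopes that RAICc selects from all sum and difference restrictions, throughout the range $p\to\infty$, $p=O(n)$. In the setting of Theorem 1, a small selected dimension is no evidence that the variance of the fit has been reduced. The favorable behavior of the KL-based criteria on short lists of models does not extend to the complete list.

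Two quantities are not determined sharply. Theorem 1 gives the constant in $\hat k$ only in a special case. When $\lambda\to\infty$, Theorem 2 gives the leading terms of $\hat\nu$ and $\log\mathrm{KL}_{\hat V}$, but only bounds for $\mathrm{Err}_{\hat V}$. All results are asymptotic and concern exact minimizers under Gaussian random-X. It would be useful to know how closely a greedy merging algorithm follows them.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Baraud, Y., C. Giraud, and S. Huet (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* 37, 630–672.

Birgé, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138, 33–73.

Bobkov, S. and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261(1259).

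Bondell, H. D. and B. J. Reich (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics* 64, 115–123.

Breiman, L. and D. Freedman (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78, 131–136.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

Graf, S. and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Karmarkar, N., R. M. Karp, G. S. Lueker, and A. M. Odlyzko (1986). Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 626–645.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15, 153–155.

Ke, Z. T., J. Fan, and Y. Wu (2015). Homogeneity pursuit. *J. Amer. Statist. Assoc.* 110, 175–194.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

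Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* 14, 661–690.

Maj-Kańska, A., P. Pokarowski, and A. Prochenka (2015). Delete or merge regressors for linear model selection. *Electron. J. Stat.* 9, 1749–1778.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Rudelson, M. and R. Vershynin (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62, 1707–1739.

Scott, D. W. (1979). On optimal and data-based histograms. *Biometrika* 66, 605–610.

Shen, X. and H.-C. Huang (2010). Grouping pursuit through a regularization solution surface. *J. Amer. Statist. Assoc.* 105, 727–739.

Sugar, C. A. and G. M. James (2003). Finding the number of clusters in a dataset: an information-theoretic approach. *J. Amer. Statist. Assoc.* 98, 750–763.

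Szarek, S. J. (1991). Condition numbers of random matrices. *J. Complexity* 7, 131–149.

Tian, S., C. M. Hurvich, and J. S. Simonoff (2020). Selection of regression models under linear restrictions for fixed and random designs. arXiv:2009.10029.

Turner, P., R. Meka, and P. Rigollet (2020). Balancing Gaussian vectors in high dimension. *Proceedings of the 33rd Conference on Learning Theory*.

# Supplemental Material

A standard Gaussian matrix has iid $N(0,1)$ entries. Its operator norm is $O_P(\sqrt n)$ when both dimensions are $O(n)$. We also use the following published results.

**(F1)** The smallest singular value of a standard Gaussian $n\times p$ matrix, $p\le n$, is at most $t(\sqrt n-\sqrt{p-1})$ with probability at most $(Ct)^{n-p+1}+e^{-cn}$ (Rudelson and Vershynin, 2009).

**(F2)** The $j$th smallest singular value of a standard Gaussian $l\times l$ matrix lies between $cj/\sqrt l$ and $Cj/\sqrt l$ with probability at least $1-Ce^{-cj}$ (Szarek, 1991).

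**(F3)** For a density $f$ on $\mathbb R$ with a finite third absolute moment, the least mean squared error of a $k$-point quantizer is asymptotic to $(\int f^{1/3})^3/(12k^2)$ (Graf and Luschgy, 2000, Theorem 6.2).

**(F4)** The expected squared $W_2$ distance between $N(0,1)$ and the empirical distribution of $p$ draws from it is $O(\log\log p/p)$ (Bobkov and Ledoux, 2019).

**(F5)** Suppose that a compact subset $F$ of the unit sphere cannot be covered by fewer than $L$ balls of radius $1/4$. If $g$ is normal with identity covariance and any mean, then $\sup_{\phi\in F}|g^T\phi|\ge c\sqrt{\log L}$ with probability at least $1-L^{-c}$. For mean zero, this follows from Sudakov's inequality and Gaussian concentration (Ledoux and Talagrand, 1991, Chapter 3). The inequality of Anderson (1955) extends it to every mean.

## A Proof of Lemma 1

Let $\beta_V$ be the projection of $\beta_0$ on $V$ in the $\Sigma_0$ inner product. Put $v=X(\beta_0-\beta_V)$ and $\sigma_V^2=1+\|\beta_0-\beta_V\|_\Sigma^2$. The vector $v$ is independent of the restriction of $X$ to $V$, so the candidate is a Gaussian regression with error variance $\sigma_V^2$. As in Breiman and Freedman (1983) and Leeb (2008, Proposition 3.1),
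$$\mathrm{RSS}_V=\sigma_V^2\chi^2_\nu,\qquad \mathrm{Err}_V=\sigma_V^2/B,$$
where $B$ has the $\mathrm{Beta}((\nu+1)/2,k/2)$ distribution and $B=1$ if $k=0$. The two variables are independent, by the independence of the coefficients and the residual sum of squares. Also
$$E B^{-\nu/2}=\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac{\nu+1}2)\Gamma(\frac{k+1}2)}\le\frac{\sqrt\pi\,\{(n+1)/2\}^{\nu/2}}{\Gamma(\frac{\nu+1}2)}. \tag{S.1}$$

For (a), condition on $B$ and use $P(\chi_\nu^2\le z)\le(z/2)^{\nu/2}/\Gamma(\nu/2+1)$ with $z=1/(tB)$. The result follows from (S.1) and the identity $\Gamma(\frac{\nu+1}2)\Gamma(\frac\nu2+1)=2^{-\nu}\sqrt\pi\,\nu!$.

For (b), let $H_V$ be the projection on $XV$. The error $\mathrm{Err}_V$ is a function of the restriction of $X$ to $V$, of $H_Vv$ and of $H_V\epsilon$. Given $X$ and $H_V\epsilon$, the variable $D_V$ is noncentral $\chi^2_m$ with noncentrality $\|(I-H_V)v\|^2$. This noncentrality is distributed as $(\sigma_V^2-1)\chi^2_\nu$ and is independent of the three quantities that determine $\mathrm{Err}_V$. Hence $D_V$ and $\mathrm{Err}_V$ are independent, and
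$$Ee^{-aD_V/2}=(1+a)^{-m/2}\Big\{1+\frac{a(\sigma_V^2-1)}{1+a}\Big\}^{-\nu/2}.$$
Taking $a=m/t\ge1$ and using $\nu\ge m$ gives
$$P(D_V\le t)\le\{2et/(m\sigma_V^2)\}^{m/2}.$$
Since $\nu\ge n/2$, (S.1) is at most $C^\nu$. Jensen's inequality gives $EB^{-m/2}\le C^m$, and hence $P(\mathrm{Err}_V\ge b)\le(C\sigma_V^2/b)^{m/2}$. Multiplying the two bounds proves (b). ∎

## B Proof of Lemma 2

Put $z=\sqrt p\,u/\|u\|_\Sigma$. Spherical symmetry and Assumption 1 give $Ez_i^4\le C$. Let $L=\lfloor K/(2q)\rfloor$. Round each $z_i/(1+|z_i|)$ toward zero to a multiple of $1/L$, and invert the transformation to obtain $\tilde z_i$. The $\tilde z_i$ take fewer than $2L$ values, and the mean value theorem gives
$$|\tilde z_i-z_i|\le(1+|z_i|)^2/L .$$
Thus $E\|\tilde z-z\|^2\le Cp/K^2$. The vector $\beta=\beta_0+\|u\|_\Sigma\,\tilde z/\sqrt p$ has the required properties. ∎

## C Proof of Theorem 1

Put $d=n-p$ and
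$$K=\Big(\frac{pn^2}{wd^2}\Big)^{1/3},\qquad T=\frac{pn}{dK^2}=(w^2N)^{1/3}.$$
Then $K\to\infty$, $K=o(p)$, $nT/d=wK$ and $T=o(N)$. Note that $N\le\min(p,d)$.

Each criterion orders the candidates in the same way as
$$n\psi(D_V/\mathrm{RSS}_f)+\mathrm{pen}(k), \tag{S.2}$$
where $\psi(z)=z$ for C$_p$ and RC$_p$, and $\psi(z)=\log(1+z)$ otherwise. Normalize by $\mathrm{pen}(0)=0$. The formulas in Section 1.2 show that $\mathrm{pen}(k)\ge wk$ for all $k$, and that $\mathrm{pen}(k)=\{1+o(1)\}wk$ for $k=o(n)$.

*Upper bounds.* We have $\mathrm{RSS}_f\sim d$. For $u=\hat\beta^f-\beta_0$, the vector $\Sigma_0^{1/2}u$ is spherically symmetric. Its squared length is distributed as a ratio $\chi_p^2/\chi^2_{d+1}$ of independent variables, so $\|u\|_\Sigma^2\sim p/d$.

Since $D_V=\min_{\beta\in V}\|X(\beta-\hat\beta^f)\|^2$, Lemma 2 provides a candidate with $k\le K$ and $D_V=O_P(T)$. The minimum of (S.2) is therefore $O_P(wK)$. Both terms of (S.2) are nonnegative, and $wK/n=T/d\to0$. Hence
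$$\hat k=O_P(K),\qquad D_{\hat V}=O_P(T).$$

By (F1), the squared smallest singular value of $X\Sigma_0^{-1/2}$ exceeds $cd^2/n$ with probability tending to one. It follows that
$$\|\hat\beta_{\hat V}-\hat\beta^f\|_\Sigma^2=O_P(nT/d^2)=\frac pd\,O_P\{(w/N)^{2/3}\}.$$
This proves the assertions about the fit. In particular, $\mathrm{Err}_{\hat V}\sim n/d$.

*Lower bound on $\hat k$.* Fix $A,\varepsilon>0$. For $k\le\varepsilon K$ and large $n$, we have $m\ge p/2\ge AT$, and (1) gives $M_k\le(9\varepsilon K)^m$. Lemma 1(b) and $K^2Td/n=p$ yield
$$P\Big(\hat k\le\varepsilon K,\ D_{\hat V}\le AT,\ \mathrm{Err}_{\hat V}\ge\frac n{2d}\Big)\le\sum_{k\le\varepsilon K}(CA\varepsilon^2)^{m/2}.$$
The sum tends to zero if $CA\varepsilon^2\le1/2$. Choosing first $A$ large and then $\varepsilon$ small proves $\hat k\asymp K$.

*The constant.* Let $p/n\to0$, $\Sigma_0=I$ and $\beta_0=0$. All eigenvalues of $X^TX/n$ tend to one in probability. By spherical symmetry, we can write $\sqrt n\hat\beta^f$ as a scalar $1+o_P(1)$ times a standard normal vector $z$.

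For a distribution $P$ on $[0,\infty)$, let $e_k^2(P)$ be the least mean squared error of a quantizer that uses zero and $k$ other points. Let $P_p$ be the empirical distribution of the $|z_i|$. Uniformly in $k$,
$$\min_{\dim V=k}D_V=\{1+o_P(1)\}\,p\,e_k^2(P_p).$$
The function $e_k$ is 1-Lipschitz in $W_2$. By (F4), replacing $P_p$ with the half-normal distribution changes $e_k$ by $o_P(1/K)$, uniformly in $k$.

For the half-normal distribution, $e_k^2$ lies between the unconstrained errors for $k+1$ and $k$ points. Thus (F3) gives $k^2e_k^2\to\sqrt3\pi/8$. Uniformly for $t=k/K$ in compact subsets of $(0,\infty)$, the minimum of (S.2) at dimension $k$ is
$$wK\Big\{\frac{\sqrt3\pi}{8t^2}+t+o_P(1)\Big\}.$$
The limit has the unique minimizer $t=(\sqrt3\pi/4)^{1/3}$. Since $\hat k\asymp K$ and $K\sim(p/w)^{1/3}$, the result follows. ∎

## D Proof of Lemma 3

(a) Apply Lemma 1(a) with $t=Ae^2(n+1)\nu^{-2}M_k^{2/\nu}$. Since $\nu!\ge(\nu/e)^\nu$, the probability that any candidate exceeds its threshold is at most $\sum_{\nu\ge3}A^{-\nu/2}$. This tends to zero as $A\to\infty$. By (1) and $m\le\nu+s$,
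$$M_k^{2/\nu}\le4^{p/\nu}(2k+1)^2(2n)^{2s/\nu}\le(k+1)^2e^{2\lambda\tau+C\tau}.$$
Finally, $(n+1)/\nu^2\le2\tau^2/n$.

(b) Let $G=X\Sigma_0^{-1/2}$. Complete $G$ to a square standard Gaussian matrix by adding $s$ rows or $n-p$ columns. By interlacing and (F2), the $J$th smallest eigenvalue of $GG^T$ is at most $C(J+s)^2/n$, except with probability $Ce^{-cJ}$.

Let $U$ hold orthonormal eigenvectors for the $J$ smallest eigenvalues. It is independent of $\epsilon$, so $\|U^T\epsilon\|^2\ge J/2$ except with probability $e^{-cJ}$. On these events, every $\beta$ satisfies
$$\|y-X\beta\|\ge\sqrt{J/2}-C(J+s)n^{-1/2}\|\beta-\beta_0\|_\Sigma .$$
This proves (b). ∎

Taking $J=A+\min(s,\lfloor n/2\rfloor)$, with $A$ a large fixed integer, gives a consequence that we use twice. For any data-dependent candidate,
$$\mathrm{RSS}_V=O_P(1)\quad\Longrightarrow\quad \log\mathrm{Err}_V\ge\log\frac n{s+1}-O_P(1). \tag{S.3}$$

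## E Proof of Lemma 4

*Step 1: rounding.* Given $z\in\mathbb R^p$, keep its $\lfloor k/2\rfloor$ entries of largest absolute value. The others lie in $[-a,a]$, where $a=\|z\|/\sqrt{\lfloor k/2\rfloor}$. Cut this interval into $\lfloor k/2\rfloor$ equal cells and keep one representative entry from each occupied cell. Keep further entries until exactly $k$ are kept, making all choices by order of index. Replace each remaining entry with the representative of its cell.

The result $Q(z)$ has at most $k$ distinct entries and agrees with $z$ in $k$ coordinates. Since $k\asymp p\asymp n$,
$$\|Q(z)-z\|\le C\|z\|/n. \tag{S.4}$$

Let $u$ be the minimizer of $\|\epsilon-Xu\|$ with smallest $\Sigma$-norm. Then $\|u\|_\Sigma^2$ is distributed as $\chi^2_{\min(n,p)}/\chi^2_{|n-p|+1}$, which is $O_P\{n/(s+1)\}$. The residual is zero if $p\ge n$, and its norm is $O_P(1)$ otherwise. Using $Q(\beta_0+u)$ and Assumption 3, we obtain
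$$\mathrm{RSS}^*(k)=O_P\{1/(s+1)\}.$$

The lower bound of the lemma now follows from (S.3) and Lemma 3(a). The last display also gives the upper bound when $\lambda$ is bounded. By passing to subsequences, it remains to prove the upper bound when $\lambda\to\infty$. From now on, $s\ge n/\log n$ and $m=s+\nu$.

*Step 2: a homogeneous problem.* Given $y$, the rows of $X$ are independent and normal. Their means are $y_i$ times a fixed vector, and their covariance is
$$\Sigma_1=\Sigma_0-\frac{\Sigma_0\beta_0\beta_0^T\Sigma_0}{1+\|\beta_0\|_\Sigma^2}.$$
By Assumptions 1 and 3, the eigenvalues of $\Sigma_1$ are bounded away from zero and infinity.

Rotate $\mathbb R^n$ so that $y$ lies along the first axis, and put $h=n-1$. The first row of $X$ becomes $g^T\Sigma_1^{1/2}$, and the other rows form $G\Sigma_1^{1/2}$. Given $y$, the vector $g$ is normal with identity covariance, and $G$ is an independent standard Gaussian $h\times p$ matrix.

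Let $\mathcal S$ be the compact set of unit vectors $\phi$ for which $\Sigma_1^{-1/2}\phi$ has at most $k$ distinct entries. Scaling this vector to fit the first coordinate exactly gives
$$\mathrm{RSS}^*(k)\le\frac{\|y\|^2\|G\phi\|^2}{(g^T\phi)^2},\qquad\phi\in\mathcal S. \tag{S.5}$$

*Step 3: a measure on $\mathcal S$.* Let $\theta$ be uniform on the unit sphere, and put $\tilde\theta=\Sigma_1^{1/2}Q(\Sigma_1^{-1/2}\theta)$. By (S.4), $\|\tilde\theta-\theta\|\le\eta$, where $\eta=C/n$. Let $\mu$ be the law of $\phi=\tilde\theta/\|\tilde\theta\|\in\mathcal S$. We claim that there is a constant $C_0\ge2$ such that, for every line $\ell$ through the origin and $0<t\le1/8$,
$$\mu\{\operatorname{dist}(\phi,\ell)\le t\}\le e^{C_0p}\,t^{k-1}\max(t,\eta)^m. \tag{S.6}$$

There are at most $2^p$ choices of the kept coordinates. For each choice, $\tilde\theta-\theta$ lies in a fixed subspace of dimension $m$. On the event in (S.6), $\theta$ is therefore within $2t$ of a fixed subspace of dimension $m+1$ containing $\ell$. It is also within $2t+\eta$ of $\ell$. Its projection on $\ell^\perp$ thus lies in a product of two balls, of dimensions $k-1$ and $m$ and radii $2t$ and $2t+\eta$.

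Write $\omega_j$ for the volume of the unit ball in $\mathbb R^j$. Within distance $1/2$ of the origin, the density of this projection is at most $2/\omega_{p-1}$. Also $\omega_{k-1}\omega_m\le2^{p/2}\omega_{p-1}$, because a product of two unit balls lies in a ball of radius $\sqrt2$. These bounds prove (S.6).

Define
$$r_0=e^{-(C_0+1)p/s},\qquad \delta=\{e^{(C_0+1)p}\eta^m\}^{1/\nu}.$$
Then $r_0\le1/8$, $r_0=n^{-o(1)}$, and
$$\log\delta=-\log n-\lambda\tau+O(\tau). \tag{S.7}$$
In particular, $\delta\le\eta=o(r_0)$ for large $n$. Since $h-(k-1)=\nu$, applying (S.6) separately for $t\le\eta$ and $t\ge\eta$ gives
$$t^{-h}\mu\{\operatorname{dist}(\phi,\ell)\le t\}\le e^{-p},\qquad \delta\le t\le r_0. \tag{S.8}$$

*Step 4: two-point probabilities.* Let $\Pi$ be the projection on the row space of $G$, and let
$$F=\{\phi\in\mathcal S:\|\Pi\phi\|\le\delta\}.$$
Put $c_p=\pi^{-h/2}\Gamma(p/2)/\Gamma((p-h)/2)$. The $h\times1$ and $h\times2$ corners of a Haar orthogonal matrix have densities
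$$c_p(1-\|a\|^2)^{(p-h-2)/2},\qquad c_pc_{p-1}\det(I-A^TA)^{(p-h-3)/2},$$
respectively (Eaton, 1989, Chapter 7). Both are largest at zero, and hence $c_p\omega_h\ge1$. Since $p\delta^2\to0$, each fixed $\phi\in\mathcal S$ belongs to $F$ with the same probability
$$\alpha=\{1+o(1)\}c_p\omega_h\delta^h .$$

Let $r$ be the sine of the angle between two points $\phi,\phi'\in\mathcal S$. A linear change of variables in the second density gives
$$P(\phi,\phi'\in F)\le c_pc_{p-1}\omega_h^2\delta^{2h}r^{-h}.$$
For independent uniform directions $\theta,\theta'$, put $\rho=\theta^T\theta'$. A beta integral shows that
$$I_p:=E(1-\rho^2)^{-h/2}=c_p/c_{p-1}\ge1 .$$
Using also $P(\phi,\phi'\in F)\le\alpha$, we obtain, uniformly over pairs,
$$\frac{P(\phi,\phi'\in F)}{\alpha^2}\le\{1+o(1)\}H(r),\qquad H(r)=\min(r^{-h}/I_p,\ \delta^{-h}). \tag{S.9}$$

*Step 5: the second moment.* Now let $\phi,\phi'$ be obtained by rounding $\theta,\theta'$, so that they are independent with law $\mu$. Integration by parts and (S.8) give, for large $n$,
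$$E[H(r);\,r\le r_0]\le r_0^{-h}P(r\le r_0)+\int_\delta^{r_0}ht^{-h-1}P(r\le t)\,dt\le e^{-p}\{1+h\log(1/\delta)\}\le e^{-p/2}.$$

Suppose instead that $r>r_0$. Rounding changes the angle between the two directions by at most $4\eta$. Between the original and rounded angles, the sine is at least $r_0/2$ and the absolute cosine is at most $|\rho|+4\eta$. The mean value theorem for $\log\sin$ gives
$$r^{-h}\le(1-\rho^2)^{-h/2}e^{b(|\rho|+4\eta)},\qquad b=8h\eta/r_0=n^{o(1)} .$$

After reweighting by $(1-\rho^2)^{-h/2}/I_p$, the density of $\rho$ is proportional to $(1-\rho^2)^{(s-2)/2}$. This is the law of one coordinate of a uniform unit vector in $\mathbb R^{s+1}$, for which $P(|\rho|\ge t)\le2e^{-st^2/2}$. Since $b^2=o(s)$ and $b\eta\to0$, the reweighted mean of $e^{b(|\rho|+4\eta)}$ tends to one. Moreover, $r\le1/2$ implies $|\rho|\ge1/2$. Combining the two ranges of $r$, we find for large $n$ that
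$$EH(r)\le1+o(1),\qquad E[H(r);\,r\le1/2]\le e^{-s/9}. \tag{S.10}$$

*Step 6: many separated solutions.* We have $E\mu(F)=\alpha$. By (S.9), (S.10) and Chebyshev's inequality, $\mu(F)\ge\alpha/2$ with probability tending to one. By Markov's inequality, with probability tending to one, the pairs in $F\times F$ with $r\le1/2$ have $\mu\times\mu$ mass at most $\alpha^2e^{-s/10}$.

Suppose that both events occur and that $L$ balls of radius $1/4$ cover $F$. Partition $F$ into $L$ sets of diameter at most $1/2$. By the Cauchy-Schwarz inequality, pairs lying in the same set have mass at least $\mu(F)^2/L$. All such pairs have $r\le1/2$. Therefore $L\ge e^{s/10}/4$.

The set $F$ depends only on $G$. By (F5), with probability tending to one it contains a point $\phi$ with $(g^T\phi)^2\ge cs$. At this point $\|G\phi\|\le\|G\|\delta$, so (S.5) gives
$$\mathrm{RSS}^*(k)=O_P(n^2\delta^2/s).$$
Together with (S.7), this is the required upper bound. ∎

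## F Proof of Theorem 2

Write $\hat\tau=n/\hat\nu$ and
$$\xi=\log\{(s+1)\mathrm{RSS}_{\hat V}\},\qquad \zeta=\log\{(s+1)\mathrm{Err}_{\hat V}/n\}.$$

The RAICc penalty divided by $n$ is always at least $\tau^2$. At $\nu=\lfloor n/(\lambda+2)\rfloor$ it equals $(\lambda+2)^2+o(1)$, because $\lambda=O(\log n)$. Compare $\hat V$ with the best candidate having this value of $\nu$. Lemma 4 gives
$$\xi+\hat\tau^2\le-\lambda^2+O_P(1+\lambda). \tag{S.11}$$
The right-hand side is bounded above in probability. Thus $\mathrm{RSS}_{\hat V}=O_P(1)$, and (S.3) gives $\zeta\ge-O_P(1)$. By Lemma 3(a),
$$\zeta-\xi\le2\log\frac{\hat k+1}{n}+2\lambda\hat\tau+O_P(\hat\tau). \tag{S.12}$$
Adding (S.11) and (S.12) yields
$$\zeta+(\hat\tau-\lambda)^2+2\log\frac n{\hat k+1}\le O_P(1+\lambda+\hat\tau).$$

The first term on the left is bounded below in probability, and the other two are nonnegative. Hence $(\hat\tau-\lambda)^2=O_P(1+\lambda)$, and then all three terms are $O_P(1+\lambda)$. This proves the statements about $\hat\nu$ and $\mathrm{Err}_{\hat V}$.

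If $\lambda$ is bounded, the third term gives $\hat k\asymp n$. If $\lambda\to\infty$, the second gives $\hat k\sim n$. A subsequence argument gives $\hat k\asymp n$ in general.

Finally, (S.11), (S.12) and $\zeta\ge-O_P(1)$ show that
$$\zeta-\xi=2\lambda^2+O_P\{(1+\lambda)^{3/2}\}.$$
Since $\hat\sigma^2_{\hat V}\to0$ in probability and $\mathrm{Err}_{\hat V}\ge1$, we have $\mathrm{KL}_{\hat V}\sim\mathrm{Err}_{\hat V}/\hat\sigma_{\hat V}^2=n^2e^{\zeta-\xi}$. ∎

## G Proof of Theorem 3

(a) Put $J=\lceil\sqrt n\rceil$ and $G=X\Sigma_0^{-1/2}$. Let $\Sigma_0^{1/2}u$ be the least squares coefficient of $\epsilon$ on $G$ after the $J$ smallest of its $p$ singular directions are discarded. This vector is spherically symmetric. Its residual sum of squares is distributed as $\chi^2_{J+n-p}$, and so is $O_P(\sqrt n)$.

Apply (F2) to the first $p$ rows of $G$ and take a union bound. With probability tending to one, the $j$th smallest singular value of $G$ is at least $cj/\sqrt n$ for all $j>J$. On this event,
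$$E(\|u\|_\Sigma^2\mid X)\le Cn\sum_{j>J}j^{-2}\le C\sqrt n .$$
Lemma 2 with $K=J$ now gives $\mathrm{RSS}^*(J)=O_P(\sqrt n)$. Since $\mathrm{RSS}_f/(n-p)\asymp1$, comparison with this candidate gives
$$\mathrm{RSS}_{\hat V}=O_P(\sqrt n),\qquad\hat k=O_P(\sqrt n).$$

Lemma 3(b), applied with $\lceil A\sqrt n\rceil$ in place of $J$ and $A$ large, gives $\sqrt n/\mathrm{Err}_{\hat V}=O_P(1)$. Here $\lambda=0$ and $n/\hat\nu\to1$ in probability, so Lemma 3(a) gives
$$\mathrm{Err}_{\hat V}=O_P\{(\hat k+1)^2/\sqrt n\}.$$
These bounds imply both assertions.

(b) Each of the five criteria orders candidates by $\log\mathrm{RSS}_V$ plus a term between $0$ and $2n$. Comparison with dimension $n-3$ and Lemma 4 give
$$\log\mathrm{RSS}_{\hat V}\le-\tfrac23\lambda n+O_P(n).$$
By Lemma 3(a) and $\mathrm{Err}_V\ge1$, all candidates with $\nu\ge4$ have $\log\mathrm{RSS}_V\ge-\frac12\lambda n-O_P(n)$. Since $\lambda\to\infty$, it follows that $P(\hat\nu=3)\to1$.

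The last display and Lemma 3(a) then give $\log(\mathrm{Err}_{\hat V}/\mathrm{RSS}_{\hat V})=\frac23\lambda n+O_P(n)$. The result follows from $\mathrm{KL}_{\hat V}\sim n\,\mathrm{Err}_{\hat V}/\mathrm{RSS}_{\hat V}$ and $\lambda n=(p-n)\log n$. ∎
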